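\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{{\bf E}\,}
\newcommand{\Prb}{{\bf Pr}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{{\rm sign}}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\Res}{{\rm Res}}
\newcommand{\En}{{\mathcal E}}
\newcommand{\Mah}{{\mathcal M}}

\title{When does asymptopia arrive for sums of dice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $K$, and consider an asymmetric die with mean $0$, integer labels in
$[-N,N]$, and at most $N^K$ equally likely faces. We show that whether the sum
of $n$ rolls is more likely to be positive or negative depends only on $n$
modulo the span once $\log n\ge C_K\sqrt N\log N/\sqrt{\log\log N}$, however
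many Edgeworth terms vanish. For $K\ge21$ this bound on $\log n$ is optimal up
to a factor $O(\sqrt{\log\log N})$. For a contest between two $N$-sided dice
with labels in $\{1,\dots,N\}$ and the standard sum, the worst-case number of
rolls is $\exp(N^{1/2+o(1)})$.
\end{abstract}

An {\em $(N,K)$-die} is a nonconstant integer-valued random variable $X$ with
mean $0$ and $|X|\le N$, whose probabilities $p_x=\Prb(X=x)$ have a common
denominator $m\le N^K$. One can think of $m$ as the number of faces. Write
$X[n]$ for the sum of $n$ independent rolls. Its {\em tilt} is
\[
T_n=\Prb(X[n]>0)-\Prb(X[n]<0).
\]
If $X$ is the difference of two independent dice with equal means, the sign of
$T_n$ says which of them is favored in a contest of $n$ rolls each. The {\em
span} $b$ is the largest integer such that all values of $X$ lie in one class
$a$ modulo $b$. We call $X$ {\em asymmetric} if $X$ and $-X$ have different
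distributions; otherwise every $T_n$ is $0$.

Put $c=na\bmod b$, $\sigma^2=\E X^2$ and $\mu_3=\E X^3$. With $c$ fixed, the
one-term Edgeworth expansion says that
\[
\sqrt{2\pi n}\;T_n\longrightarrow
L(c)=\frac{((-c)\bmod b)-c}{\sigma}-\frac{\mu_3}{3\sigma^3}.
\]
Buhler, Gamst, Graham and Hales \cite{BGGH}, motivated by the nontransitive
dice of \cite{BGH}, asked when ``asymptopia arrives,'' that is, when $T_n$
takes its final sign in each congruence class. If $L(c)\ne0$, their explicit
error bounds give an arrival time polynomial in $N$. They left the case
$L(c)=0$ open. We treat all cases, and find that the worst one is far from
polynomial.

\begin{theorem}\label{thm:upper}
For each $K\ge1$ there is a constant $C_K$ with the following property. If
$X$ is an asymmetric $(N,K)$-die, $N\ge16$, and
\[
n\ge\exp\left(C_K\,\frac{\sqrt N\,\log N}{\sqrt{\log\log N}}\right),
\]
then $T_n\ne0$, and the sign of $T_n$ depends only on $n$ modulo $b$.
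\end{theorem}

Following \cite{CGGLM}, call an $N$-sided die {\em proper} if its labels lie
in $\{1,\dots,N\}$ and have the same sum as those of the standard die
$1,2,\dots,N$. The difference of two proper dice, if nonconstant, is an
$(N,2)$-die.

\begin{theorem}\label{thm:lower}
There is a constant $\gamma>0$ such that the following hold for all large $N$.
\begin{enumerate}
\item[(1)] There is an $(N,21)$-die of span $1$ such that $T_n>0$ for every $n$
with
\[
1\le n\le\exp\left(\gamma\,\frac{\sqrt N\,\log N}{\log\log N}\right),
\]
but $T_n<0$ for all sufficiently large $n$.
\item[(2)] There is a proper $N$-sided die whose difference with the standard
die has span $1$, and has a tilt $T_n$ opposite to its eventual sign for some
$n\ge\exp(\gamma\sqrt{N/\log N})$.
\end{enumerate}
\end{theorem}

Thus for $K\ge21$ the logarithm of the worst arrival time is determined up to
a factor $O(\sqrt{\log\log N})$, and for pairs of proper dice it is
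$N^{1/2+o(1)}$. Although the last change of sign can be very late, there are
few changes, and the eventual signs are easy to find.

\begin{theorem}\label{thm:few}
Fix $K$, an asymmetric $(N,K)$-die, and a class of $n$ modulo $b$. In time
polynomial in $N$ one can compute a number $n_1=N^{O(1)}$ and a nonzero
integer polynomial $\Pi$ of degree $O(N)$ such that
$\sgn(T_n)=\sgn(\Pi(n))$ for all $n\ge n_1$ in the class, with $O(N)$
exceptions. In particular, $T_n$ changes sign at most $N^{O(1)}$ times in each
class.
\end{theorem}

Lattice Edgeworth expansions of all orders are classical \cite{Petrov}. They
leave open how many terms can vanish, and how small the first surviving term
can be compared with later ones. Both questions are arithmetic. When $c$ is
$0$ or $b/2$ they lead to the zeros near $1$ of integer polynomials, studied
in \cite{Amoroso,BP,MW}. For other $c$ we use $p$-adic congruences and
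B\'ezout's theorem. A bound on the number of lead changes in a different game,
in the spirit of Theorem~\ref{thm:few}, appears in \cite{Litt}.

The first section relates the sign of the tilt to the characteristic function.
The second proves the two facts about polynomials that are needed. The third
proves Theorems \ref{thm:upper} and~\ref{thm:few}, and the fourth constructs
the dice of Theorem~\ref{thm:lower}.

\section{Preliminaries}

Throughout, $X$ is an asymmetric $(N,K)$-die, so $b\le2N$ and
$1/m\le\sigma^2\le N^2$. Implied constants may depend on $K$. Since $N$ can
always be increased, we assume that it is large in terms of $K$. The {\em
length} $\|P\|$ of a polynomial is the sum of the absolute values of its
coefficients. Its Mahler measure $\Mah(P)$ is the absolute value of the
leading coefficient times $\prod\max(1,|\alpha|)$, taken over its roots.
Recall that $\Mah(P)\le\|P\|$.

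\subsection{The tilt as an integral}

Let $F(z)=\E z^X$, and let $f(t)=F(e^{it})$ be the characteristic function
(CF). Define
\[
\Omega_c=\frac{b\,z^{b-c}}{z^b-1}\,\frac{dz}z\quad(0<c<b),\qquad
\Omega_0=\frac b2\,\frac{z^b+1}{z^b-1}\,\frac{dz}z .
\]
As in \cite{BGGH},
\begin{equation}\label{eq:int}
T_n=\frac1{\pi i}\int F(z)^n\,\Omega_c ,
\end{equation}
where the path is $z=e^{it}$, $|t|\le\pi/b$, and the principal value is taken
at $t=0$. Indeed, if $0<c<b$, the monomial $z^{c+jb}$ contributes
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sin((j+1/2)u)}{\sin(u/2)}\,du=\sgn(j+1/2).
\]
If $c=0$ it contributes the average of $\sgn(j+1/2)$ and $\sgn(j-1/2)$.

Call $n$, or its class, {\em central} if $c$ is $0$ or $b/2$. In that case
(\ref{eq:int}) becomes
\begin{equation}\label{eq:central}
T_n=\frac1\pi\int_0^{\pi/b}\im\!\left(f(t)^n\right)W(t)\,dt,
\end{equation}
where $W(t)$ is $b\cot(bt/2)$ or $b/\sin(bt/2)$ respectively. In both cases
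$0\le W(t)\le\pi/t$, and $W(t)\ge1/t$ for $t\le1/N$.

\subsection{Bounding the CF}

\begin{lemma}\label{lem:cf}
There is a number $B=N^{O(1)}$, with $B\ge20mN$, such that
$|f(t)|\le e^{-t^2/B}$ for $|t|\le\pi/b$.
\end{lemma}

\begin{proof}
This is the certificate argument of \cite{BGGH}. Let $d_0>0$ be a difference
of two values of $X$. Such differences generate $b\Z/d_0\Z$, a group of order
at most $2N$, so $b$ is congruent modulo $d_0$ to a sum of at most $2N$ of
them. Hence $b$ equals a sum of at most $8N^2$ differences. One of these, $d$,
satisfies
\[
|\sin(td/2)|\ge\frac{|\sin(bt/2)|}{8N^2}\ge\frac{|t|}{8\pi N^2}.
\]
Now use
$1-|f(t)|^2=2\sum p_xp_y\sin^2(t(x-y)/2)\ge2m^{-2}\sin^2(td/2)$.
\end{proof}

\subsection{Central classes}

In a central class the sign of $T_n$ can be read from $\im f(t)$ in a window
around $t=1/\sqrt n$.

\begin{lemma}\label{lem:window}
Let $n\ge1$ be central, $\eps=\pm1$, $t_0=1/(N\sqrt n)$, and
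$t_0\le\tau\le\pi/b$. Suppose that
\begin{enumerate}
\item[(a)] $\re f\ge1/2$ and $n\,|\im f|\le1/2$ on $[0,\tau]$;
\item[(b)] $|f|^n\le(mNn)^{-10N}$ on $(\tau,\pi/b]$;
\item[(c)] $\eps\,\im f\ge0$ on $[t_0/N^3,\tau]$.
\end{enumerate}
Then $\eps T_n\ge(mN)^{-5N}n^{-N}$. If $n\ge B^{20}$, then (a) and (b) hold
for $\tau=B\sqrt{(\log n)/n}$.
\end{lemma}

\begin{proof}
Put $u=2-2\cos t$. Each $\sin(xt)/\sin t$ is an integer polynomial in $u$, so
\[
\im f(t)=\frac{\sin t}{m}\,G(u),\qquad G\in\Z[u],\quad\deg G<N,
\]
and $G\ne0$ by asymmetry. Let $u_0\ge t_0^2/2$ correspond to $t_0$, and let
$M$ be the maximum of $|G|$ on $[0,u_0]$. Chebyshev's bound for monic
polynomials gives
\[
M\ge(u_0/4)^N\ge(8N^2n)^{-N}.
\]
Markov's inequality gives $|G'|\le2N^2M/u_0$ on $[0,u_0]$. Since
$du/dt\le2t_0$, it follows that $|G|\ge M/2$ for $t$ in a subinterval of
$[0,t_0]$ of length $t_0/(16N^2)$.

By (a), $n|\arg f|\le1$ on $[0,\tau]$, so $\im(f^n)$ has the sign of $\im f$
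there. On $[0,t_0]$ we also have $|f|^n\ge(1-N^2t^2/2)^n\ge1/2$. On that
interval the integrand of (\ref{eq:central}) is therefore $nG(u)/m$ times a
factor lying between two positive absolute constants. Consequently
$[0,t_0/N^3]$ contributes $O(nMt_0/(mN^3))$ to $\eps T_n$, and by (c) the
interval $[t_0/N^3,\tau]$ contributes $\gg nMt_0/(mN^2)$. Their sum is
$\gg(mN^3)^{-1}(8N^2n)^{-N}$. By (b) the rest of the integral is at most
$\pi t_0^{-1}(mNn)^{-10N}$ in absolute value. This proves the first claim.

The second follows from $\re f\ge1-(Nt)^2/2$, from $|\im f|\le(Nt)^3/6$ (the
mean is $0$), and from Lemma~\ref{lem:cf}, which gives $|f|^n\le n^{-B}$
beyond $\tau$.
\end{proof}

\section{Zeros near 1}

By Lemma~\ref{lem:window}, late changes of sign in a central class come from
zeros of $F(z)-F(1/z)$ very close to $1$. We need the following estimates.

\begin{prop}\label{prop:zeros}
Let $P$ be a nonzero integer polynomial with degree at most $N$ and
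$\|P\|\le N^K$.
\begin{enumerate}
\item[(1)] Every root $\alpha\ne1$ satisfies
$\log(1/|\alpha-1|)\le O(\sqrt N\log N/\sqrt{\log\log N})$.
\item[(2)] The multiplicity of $1$ as a root is $O(\sqrt N\log\log N)$.
\end{enumerate}
\end{prop}

The classical bounds are $O(\sqrt N\log N)$ for (1), by Mignotte and
Waldschmidt \cite{MW}, and $O(\sqrt{N\log N})$ for (2), going back to Schur
(see \cite{BEK}). They would already give the arrival time
$\exp(N^{1/2+o(1)})$, so a reader content with that can skip this section.
Several ingredients below are borrowed. Roots of unity are used in the
multiplicity problem by Bombieri and Vaaler \cite{BV}, Vandermonde
determinants are a standard tool for numbers near $1$ (see
\cite{Amoroso,MW}), and the radial projection of roots is due to Schur.

\subsection{A network on the roots of unity}

Let $Y$ be a large integer, and let $\varphi$, $\Lambda$ and $\Phi_q$ denote
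Euler's function, von Mangoldt's function and the cyclotomic polynomials. By
Mertens' estimate we can fix an absolute constant $0<\delta\le1/4$ so that
\[
\kappa_q:=\log\frac{Y}{\delta q}+\frac12-\sum_{d\le Y/q}\frac{\Lambda(d)}d
\]
satisfies $1\le\kappa_q\ll1$ for all $q\le Y$.

Around each root of unity $\zeta$ of order $q\le Y$ draw the disc $D_\zeta$ of
radius $r_q=\delta/(qY)$. Distinct roots of unity of orders $q,q'$ are at
least $4/(qq')$ apart. So the discs lie in disjoint sectors, and contain no
other roots of unity of order less than $2Y$. For a polynomial $Q$, let
$\ell_q(Q)$ be the sum, over $\zeta$ of order $q$, of the average of
$\log|Q|$ over $D_\zeta$. Given real weights $g(q)$, put
\[
\ell(Q)=\sum_{q\le Y}\frac{g(q)}q\,\ell_q(Q).
\]
The average of $\log|z-\alpha|$ over $D_\zeta$ is at least
$\log|\zeta-\alpha|$, with equality if $\alpha\notin D_\zeta$. If
$\alpha\in D_\zeta$ it lies between $\log r_q-1/2$, its value at
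$\alpha=\zeta$, and $\log r_q$. In particular,
\begin{equation}\label{eq:pos}
\ell_q(Q)\ge\log|\Res(\Phi_q,Q)|\ge0
\qquad\mbox{if $Q\in\Z[z]$ and $\Phi_q\nmid Q$.}
\end{equation}

By \cite{Apostol}, $\log|\Res(\Phi_q,\Phi_{qd})|=\varphi(q)\Lambda(d)$ for
$d>1$, and all other resultants of distinct cyclotomic polynomials are
$\pm1$. Differentiating $z^q-1$ then gives
\[
\log|{\rm disc}\,\Phi_q|=\varphi(q)\log q-\sum_{d\mid q}\varphi(q/d)\Lambda(d).
\]
One also has $\sum_{d\mid q}(d-1)\varphi(q/d)\Lambda(d)=\varphi(q)\log q$, as
can be checked one prime at a time. Put $w(q)=\varphi(q)/q^2$, and join $q$ to
$qd\le Y$ by an edge of conductance $C(q,qd)=C(qd,q)=w(q)\Lambda(d)/d$.
Together, these three formulas give
\begin{equation}\label{eq:lap}
\frac{\ell(\Phi_q)}q=\sum_{q'}C(q,q')\bigl(g(q')-g(q)\bigr)-w(q)\kappa_q\,g(q)
\qquad(q\le Y).
\end{equation}

Now choose $g$, subject to $g(1)=1$, to minimize
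\[
\sum_{\rm edges}C(q,q')\bigl(g(q)-g(q')\bigr)^2+\sum_q w(q)\kappa_q\,g(q)^2
=-\sum_q\frac{g(q)}q\,\ell(\Phi_q),
\]
and call the minimum $\En$. Truncation shows that $0\le g\le1$. Minimality
gives the first equation below, which implies the second, and summing
(\ref{eq:lap}) over $q$ gives the third:
\begin{equation}\label{eq:harm}
\ell(\Phi_q)=0\ \ (1<q\le Y),\qquad\ell(\Phi_1)=-\En,\qquad
\sum_qw(q)\kappa_qg(q)=\En .
\end{equation}
Let $\lambda$ be the positive measure on the discs for which
$\ell(Q)=\int\log|Q|\,d\lambda$. Its mass $|\lambda|$ is at most $Y$.

\begin{lemma}\label{lem:energy}
$\En\asymp\log Y/\log\log Y$.
\end{lemma}

\begin{proof}
For the upper bound let $p(q)$ be the least prime factor of $q$, with
$p(1)=Y$. Put $\psi(x)=\log(2\log x)$, and try the weights
$\psi(p(q))/\psi(Y)$. After multiplication by $\psi(Y)^2$, the vertex $q$ and
the edges to its multiples contribute
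\[
\ll\frac1q\Bigl(\psi(p(q))^2+\sum_{p<p(q)}\frac{\log p}{p-1}\,
\log^2\frac{\log p(q)}{\log p}\Bigr)\ll\frac{\log p(q)}q .
\]
The sum of $1/q$ over $1<q\le Y$ with $p(q)=p$ is $O(\log Y/(p\log p))$. Hence
$\psi(Y)^2\En\ll\log Y\log\log Y$.

For the lower bound we use the method of random paths \cite{LP}. For primes
$p\le Y^{1/3}$ put
\[
Z(p)=\prod_{p\le p'\le Y^{1/3}}(1+w(p'))\gg\frac{\log Y}{\log p},
\]
the product being over primes. Choose a squarefree product $q$ of primes up to
$Y^{1/3}$ with probability $w(q)/Z(2)$. Since $\E\log q\le\frac12\log Y$, the
event $q\le Y$ has probability at least $1/2$. Condition on it, and walk from
$1$ to $q$ by inserting the prime factors in decreasing order.

The expected number of steps is $O(\log\log Y)$. An edge $(u,up)$, where all
prime factors of $u$ exceed $p$, is used with probability at most
$2w(up)/Z(p)\ll C(u,up)/\log Y$. The walk ends at $q$ with probability
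$O(w(q)/\log Y)$. Now $1=g(1)$ is at most $g(q)$ plus the variation of $g$
along the walk. Taking expectations and using Cauchy--Schwarz gives
$1\ll(\En\log\log Y/\log Y)^{1/2}$.
\end{proof}

\subsection{Bounding the distance}

We prove part (1) of Proposition~\ref{prop:zeros}. A root of unity of degree
at most $N$ has order at most $2N^2$, so we may assume that $\alpha$ is not
one. Let $Q$ be its minimal polynomial over $\Z$, with degree $d$ and leading
coefficient $a_d>0$. Then $\log\Mah(Q)\le K\log N$. By (\ref{eq:pos}) and the
remarks preceding it,
\[
\ell(Q)\ge\ell_1(Q)\ge\log r_1-\tfrac12-\log|\alpha-1|,
\]
so it suffices to bound $\ell(Q)$ from above.

The form $\langle\mu,\nu\rangle=-\iint\log|x-y|\,d\mu\,d\nu$ is positive
semidefinite on compactly supported signed measures with total mass $0$ and
finite energy \cite[Lemma I.1.8]{ST}. Let $\omega$ be the uniform probability
measure on the unit circle, so that $\int\log|x-y|\,d\omega(y)=\log^+|x|$. Let
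$\nu$ be the sum of the uniform probability measures on the circles of radius
$1/d$ about the roots of $Q$. The sub-mean value property, (\ref{eq:harm}),
and $|{\rm disc}\,Q|\ge1$ give
\begin{align*}
\langle\lambda,\lambda\rangle&\le\En,&
\int\log^+|x|\,d\lambda&\le\frac{\delta\En}Y,\\
\langle\nu,\nu\rangle&\le d\log d+2d\log a_d,&
\int\log^+|x|\,d\nu&\le\log\frac{\Mah(Q)}{a_d}+1,
\end{align*}
and also $-\langle\lambda,\nu\rangle\ge\ell(Q)-|\lambda|\log a_d$. For
$\lambda_0=\lambda-|\lambda|\omega$ and $\nu_0=\nu-d\omega$ it follows that
$\langle\lambda_0,\lambda_0\rangle\le2\En$, that
$\langle\nu_0,\nu_0\rangle\ll N\log N$, and that
\[
-\langle\lambda_0,\nu_0\rangle\ge\ell(Q)-Y(\log\Mah(Q)+1)-N\En/Y .
\]
By Cauchy--Schwarz,
\[
\ell(Q)\ll Y\log N+N\En/Y+\sqrt{\En N\log N}.
\]
Take $Y=\lfloor\sqrt{N/\log\log N}\rfloor$ and apply
Lemma~\ref{lem:energy}. \qed

\subsection{Bounding the multiplicity}

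We prove part (2). Assume that $P(0)\ne0$, and write
$P=Q\prod_{q<2Y}\Phi_q^{m_q}$, where no $\Phi_q$ with $q<2Y$ divides $Q$. We
estimate $\ell$ on $P$ and on each factor.

Let $\tilde P$ be the monic polynomial whose roots are $\alpha/|\alpha|$, as
$\alpha$ runs over the roots of $P$. The inequality
$|z-\alpha|^2\ge|z\alpha|\,\bigl|z/|z|-\alpha/|\alpha|\bigr|^2$ gives
\[
|P(z)|\ge|z|^{(\deg P)/2}\,|\tilde P(z/|z|)| .
\]
So $\log|\tilde P|\le K\log N$ on the unit circle. Its mean there is $0$, so
its negative part has mean at most $K\log N$. The radial projection of
$\lambda$ has density $O(Y)$, and $\int\log|z|\,d\lambda=0$. Therefore
\begin{equation}\label{eq:A}
\ell(P)\ge-O(Y\log N).
\end{equation}
For $Y<q<2Y$ the resultant formula gives
\begin{equation}\label{eq:B}
\ell(\Phi_q)\le\sum_{d\mid q}\frac dq\,\varphi(q/d)\Lambda(d)
\le\frac{2\log2Y}{Y}\,\varphi(q).
\end{equation}

To handle $Q$, let $V(z)=\prod_{1\le d<2Y}(z^d-1)^{2Y-d}$, of degree
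$D\le4Y^3/3$. On the unit circle, $|V|$ is the absolute value of the
Vandermonde determinant of $1,z,\dots,z^{2Y-1}$. By Hadamard's inequality and
the maximum principle,
\[
|V(z)|\le(2Y)^Y\max(1,|z|)^D .
\]
At $\zeta$ of order $q\le Y$ the multiplicity of $V$ is
$v_q=\sum_{j\ge1}\max(2Y-jq,0)\ge Y^2/q$. Schwarz's lemma on the disc about
$\zeta$ of radius $v_q/D\ge e\,r_q$ shows that
\[
|V(z)|\le(2Y)^Y\left(|z-\zeta|/r_q\right)^{v_q}\qquad(z\in D_\zeta).
\]
Let $\alpha$ run over the roots of $Q$. Using (\ref{eq:pos}), $g\le1$, and
these two bounds on $V$, we get
\begin{align}
Y^2\ell(Q)\le\sum_{q\le Y}v_q\ell_q(Q)
&\le\log|\Res(V,Q)|+\sum_\zeta\sum_{\alpha\in D_\zeta}
v_q\log\frac{r_q}{|\alpha-\zeta|}\nonumber\\
&\le Y\log(2Y)\deg Q+D\log\Mah(Q).\label{eq:C}
\end{align}
Since $\ell$ is additive on products, (\ref{eq:harm})--(\ref{eq:C}) give
\[
m_1\En\ll Y\log N+\frac{N\log Y}Y .
\]
Take $Y=\lfloor\sqrt N\rfloor$ and apply Lemma~\ref{lem:energy}. \qed

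\section{Main Theorem}

\subsection{Proof outline}

For central classes, Theorem~\ref{thm:upper} will follow at once from
Lemma~\ref{lem:window} and Proposition~\ref{prop:zeros}. In the other classes
the kernel $\Omega_c$ is itself asymmetric, and it can cancel the asymmetry of
$X$ to high order. We expand $T_n$ in a series with rational coefficients, and
bound the index of the first nonzero coefficient in two ways. One bound is
good for small span and the other for large span.

\subsection{An expansion with rational coefficients}

Put $x=z-1$. Then $mF=m+m\sigma^2x^2/2+\sum_{j\ge3}F_jx^j$, where $m\sigma^2$
and the $F_j$ are integers and $|F_j|\le mN^j$. Define a local coordinate $y$
by
\[
y=x\Bigl(1+\sum_{j\ge1}\frac{2F_{j+2}}{m\sigma^2}\,x^j\Bigr)^{1/2},
\qquad\mbox{so that}\qquad F=1+\frac{\sigma^2y^2}2,
\]
and expand
\[
\Omega_c=\sum_{j\ge0}A_j(c)\,y^j\,\frac{dy}y,\qquad A_0(c)=1 .
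\]
Let $\Delta=4bm\sigma^2$. Then $y/\Delta$ and $(z^b-1)/(bx)$ are power series
in $x/\Delta$ with integer coefficients and first coefficient $1$. Also $y$ is
a conformal coordinate, and $|y\Omega_c/dy|\le2$, on a disc of radius
$N^{-O(1)}$. These facts give
\begin{equation}\label{eq:Aj}
\Delta^jA_j(c)\in\Z,\qquad|A_j(c)|\le H_1^{\,j},\qquad H_1=N^{O(1)}.
\end{equation}

\begin{prop}\label{prop:exp}
There is $H=N^{O(1)}$ such that, for $0\le J\le4N$ and $n\ge H$,
\[
\frac{T_n}{I_n}=\sum_{j=0}^J(-1)^jA_{2j+1}(c)
\prod_{i=1}^j\frac{2i-1}{\sigma^2(n+i+1/2)}+E,\qquad|E|\le(H/n)^{J+1},
\]
where $I_n=\frac1\pi\int_{|u|\le\sqrt2/\sigma}(1-\sigma^2u^2/2)^n\,du$.
\end{prop}

\begin{proof}
Let $\rho\le1/(2H_1)$ be a sufficiently small fixed power of $1/N$. By
Lemma~\ref{lem:cf}, the part of (\ref{eq:int}) with $|t|\ge\rho$ is at most
$N^{O(1)}\exp(-n/N^{O(1)})$. For $|t|\le\rho$ we have $y=it(1+O(1/N))$. Deform
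this piece of the path to the segment $[-i\rho,i\rho]$ of the $y$-plane. Both
paths are tangent to the imaginary axis at $0$, so the principal value is
unaffected. On the two short connecting segments
$|F|\le1-\sigma^2\rho^2/4$, so they give an error of the same kind. The terms
with even index cancel by symmetry, leaving
\[
\frac1\pi\int_{-\rho}^{\rho}(1-\sigma^2u^2/2)^n
\sum_{j\ge0}(-1)^jA_{2j+1}(c)\,u^{2j}\,du .
\]
Over $|u|\le\sqrt2/\sigma$, the beta integral shows that $u^{2j}$ contributes
$I_n$ times the product in the statement. The terms with $j>J$ sum to at most
$2H_1^{2J+3}u^{2J+2}$, so they contribute at most $I_n(N^{O(1)}/n)^{J+1}$.
Extending the range in the other terms costs at most
$N^{O(N)}\exp(-n/N^{O(1)})$. Since $I_n\ge1/(\pi N\sqrt n)$, each exponential
error is at most $I_nn^{-4N-1}$ once $n$ exceeds a suitable power of $N$.
\end{proof}

Let $k$ be the least odd $j$ with $A_j(c)\ne0$, or $\infty$ if there is none.
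The case treated in \cite{BGGH} is $k=1$, since $A_1(c)=\sigma L(c)/2$.

\subsection{Small span}

\begin{lemma}\label{lem:padic}
In a noncentral class, $k\ll\sqrt b\,(\log N)^{3/2}$.
\end{lemma}

\begin{proof}
The reduced denominator $b_0$ of $c/b$ is at least $3$. For large $s$,
uniformly in $b_0$, the primes $p\le s$ with $p\not\equiv1\pmod{b_0}$ have
product at least $e^{s/3}$. (Use the prime number theorem for progressions if
$b_0$ is bounded, and otherwise the Brun--Titchmarsh inequality or a trivial
count.) So there is a prime $p\ll\log N$ with $p\nmid\Delta$ and
$p\not\equiv1\pmod{b_0}$. Define $c'$ by $0<c'<b$ and $pc'\equiv c\pmod b$.
Then $h=c-c'$ is nonzero. Put $v={\rm ord}_p\,h$, so that $p^v<b$.

Let $\mathcal O$ be the ring obtained by adjoining the $b$th roots of unity to
the $p$-adic integers $\Z_p$. It is unramified; let $\phi$ be its Frobenius
automorphism. We recall the congruence underlying Dwork's lemma
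\cite{Koblitz}. If $\Psi\in1+y\,\mathcal O[[y]]$ and
$y\Psi'/\Psi=\sum a_jy^j$, then
\begin{equation}\label{eq:dwork}
a_{p^{i+1}}\equiv\phi(a_{p^i})\pmod{p^{i+1}}\qquad(i\ge0).
\end{equation}
Indeed, $\Psi(y)^p\equiv\Psi^\phi(y^p)\pmod p$, so all coefficients of
$p\log\Psi(y)-\log\Psi^\phi(y^p)$ lie in $p\,\mathcal O$.

Now $z\in1+y\Z_p[[y]]$, and $\Omega_c=\sum_{\zeta^b=1}\zeta^{-c}\,dz/(z-\zeta)$.
Apply (\ref{eq:dwork}) to $\Psi_1=(z-1)/y$ and to
$\Psi_\zeta=(z-\zeta)/(1-\zeta)$ for $\zeta\ne1$. Since
$\Psi_\zeta^\phi=\Psi_{\zeta^p}$ and $\zeta^{-c}=(\zeta^p)^{-c'}$, summing
over $\zeta$ gives
\[
A_{p^{i+1}}(c)\equiv A_{p^i}(c')\pmod{p^{i+1}} .
\]
Take $i=\lceil v/2\rceil\le v$, and suppose that $k>p^{i+1}$. As $p$ is odd,
the left side vanishes, so $p^{i+1}$ divides $A_{p^i}(c')$.

On the other hand $\Omega_{c'}=z^h\Omega_c$. Writing $z^h=\sum\beta_jy^j$ and
using $A_{p^i}(c)=0$, we have
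\[
A_{p^i}(c')=\beta_{p^i}+\sum_{0<j<p^i}\beta_j\,A_{p^i-j}(c).
\]
The number $j\beta_j/h$ is the coefficient of $y^j$ in $z^h\cdot yz'/z$, so it
lies in $\Z_p$. Thus ${\rm ord}_p\,\beta_j>v-i$ for $0<j<p^i$. Next,
$z^h\equiv1$ modulo $(p,y^{p^v})$, and $yz'/z$ has no constant term. So
$p^i\beta_{p^i}/h$ is congruent modulo $p$ to the coefficient of $y^{p^i}$ in
$yz'/z$. That coefficient is $1$ modulo $p$, by (\ref{eq:dwork}) with
$\Psi=z$. Hence ${\rm ord}_p\,A_{p^i}(c')=v-i\le i$, a contradiction. We
conclude that $k\le p^{i+1}\le p^{3/2}\sqrt b$.
\end{proof}

\subsection{Large span}

A die with large span has few values. We exploit this with a multiplicity
estimate of a kind familiar for trajectories of vector fields
\cite{Gabrielov}.

\begin{lemma}\label{lem:bezout}
In a noncentral class, $k\ll(N/b)^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:padic}, $k$ is finite. Put $d=2N/b$ and $w=z^b$, and take
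$a$ to be the least value of $X$. Near $w=1$ we have $F=w^{a/b}G(w)$, where
$G$ is a polynomial of degree at most $d$ and $G(1)=1$. Thus $dF/F=R(w)\,dw$,
where $R$ has a simple zero at $1$ and $wG(w)R(w)$ is a polynomial. Define
\[
\chi=\frac{\Omega_c}{dF/F}=\frac{w^{-c/b}}{(w-1)R(w)},\qquad
S=\frac{d\chi/\chi}{dF/F}.
\]
Then $S$ is a rational function of $w$ of degree $O(d)$. In terms of $y$,
\[
\chi=\frac{1+\sigma^2y^2/2}{\sigma^2y^2}\sum_jA_j(c)y^j,\qquad
S=\frac{1+\sigma^2y^2/2}{\sigma^2y}\,\frac{d\log\chi}{dy},
\]
so the odd part of $S$ has order exactly $k-2$. Let $\Gamma$ be the smooth
germ $y\mapsto(w(y),w(-y))$ at $(1,1)$. The numerator of $S(w_1)-S(w_2)$ is a
polynomial of degree $O(d)$ whose order along $\Gamma$ is finite and at least
$k-2$. It suffices to show that each irreducible factor $U$ of it has order
$\mu\ll d\deg U$ along $\Gamma$. We may assume that $\mu\ge1$.

Consider the polynomial vector field
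\[
\xi=w_1G(w_1)\,w_2G(w_2)
\left(R(w_2)\frac{\partial}{\partial w_1}+R(w_1)\frac{\partial}{\partial w_2}\right).
\]
It has degree $O(d)$ and an isolated zero at $(1,1)$, and it annihilates
$F(w_1)/F(w_2)$. It is therefore tangent to $\Gamma$, where it is a unit times
$y\,d/dy$. So $\xi U$ also has order $\mu$ along $\Gamma$.

If $U\nmid\xi U$, then $\mu$ is at most the intersection multiplicity of $U$
and $\xi U$ at $(1,1)$, which is $O(d\deg U)$ by B\'ezout's theorem. If
$U\mid\xi U$, then $\xi$ is tangent to the curve $U=0$, so $F(w_1)=F(w_2)$ on
each of its branches at $(1,1)$. That equation says $y_1^2=y_2^2$, so such a
branch is $\Gamma$ or the diagonal. It is not $\Gamma$, because $\mu$ is
finite. Hence $U$ is a constant times $w_1-w_2$, and $\mu=1$.
\end{proof}

\subsection{Finishing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In a noncentral class the last two lemmas give
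\[
k\ll\bigl(\sqrt b\,(\log N)^{3/2}\bigr)^{4/5}\bigl((N/b)^2\bigr)^{1/5}
=N^{2/5}(\log N)^{6/5}.
\]
Apply Proposition~\ref{prop:exp} with $2J+1=k$. The sum has a single nonzero
term, of absolute value at least $\Delta^{-k}(2N^2n)^{-J}$ by (\ref{eq:Aj}).
This exceeds $|E|$ once $n\ge N^{O(k)}$. So in these classes $T_n$ has its
final, nonzero, sign by $n=\exp(N^{2/5+o(1)})$.

For the central classes, apply Proposition~\ref{prop:zeros}(1) to
$mz^N(F(z)-F(1/z))$. This is a nonzero integer polynomial with degree at most
$2N$ and length at most $(2N)^K$. It follows that $\im f$ has no zero in an
interval $(0,t_1)$, where
\[
\log(1/t_1)\ll\sqrt N\log N/\sqrt{\log\log N}.
\]
By Lemma~\ref{lem:window}, $T_n$ has the sign of $\im f$ on this interval as
soon as $n\ge B^{20}$ and $B\sqrt{(\log n)/n}<t_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
First, $k<2N$ in every class. This has just been shown for noncentral classes.
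If it failed in a central class, Proposition~\ref{prop:exp} with $J=N-1$ would
give $T_n=o(n^{-N})$ as $n\to\infty$, contrary to Lemma~\ref{lem:window}.

Take $J=4N$, and multiply the formula in Proposition~\ref{prop:exp} by
\[
\Delta^{3J+1}\prod_{i=1}^J(2n+2i+1).
\]
The sum becomes an integer polynomial $\Pi(n)$ of degree between $3N$ and
$4N$, computable in polynomial time by power series arithmetic. For a suitable
$H_2=N^{O(1)}$ and all $n\ge n_1:=2H_2$ in the class, $T_n$ has the sign of
$\Pi(n)+E'$, where both $|E'|$ and $\|\Pi\|$ are at most $H_2^N$.

Since $\Mah(\Pi)\le H_2^N$, at most $N$ roots of $\Pi$ have modulus at least
$H_2$. At most $2N$ integers are at distance less than $1$ from one of these
roots. The other roots, at least $2N$ in number, are at distance at least
$H_2$ from $n$. So, with at most $2N$ exceptions,
$|\Pi(n)|\ge H_2^{2N}>|E'|$.
\end{proof}

\section{Slow dice}

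It remains to prove Theorem~\ref{thm:lower}. We need dice for which $\im f$
changes sign extremely close to $0$. Polynomials with a root close to $1$ have
been constructed before (see \cite{Amoroso,BP}), but for part (1) we must also
control the sign on the rest of the circle.

\subsection{A pair of polynomials}

\begin{lemma}\label{lem:pair}
For large $D$ there are integer polynomials $P,R$, with degree less than $2D$
and length at most $8D^3$, such that $P/R=\sum_{i\ge0}c_i(z-1)^i$ near $z=1$,
where $|c_i|\le(6D)^i$, $c_0\ne0$, and
\[
\log(1/|c_0|)\gg\frac{\sqrt D\,\log D}{\log\log D}.
\]
\end{lemma}

\begin{proof}
Write $t_j(Q)$ for the coefficient of $(z-1)^j$ in $Q$. There are $D^D$
polynomials with $D$ coefficients, each in $\{1,\dots,D\}$, and their
differences have length at most $D^2$. By Proposition~\ref{prop:zeros}(2) they
are distinguished by $t_0,\dots,t_{r-1}$, for some
$r\ll\sqrt D\log\log D$. So for some $j<r$ there is a family of them on which
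$t_0,\dots,t_{j-1}$ are constant and $t_j$ takes at least $D^{D/r}$ values.
Subtracting the pair with the closest distinct values, and the pair with the
farthest, gives $P$ and $P_2$. Both have order exactly $j$ at $1$, and
\[
0<|t_j(P)|\le\frac{|t_j(P_2)|}{D^{D/r}-1}.
\]

We replace $P_2$ by a better behaved polynomial. Let $\mathcal V$ be the space
of real polynomials of degree less than $2D$ that are divisible by
$\gcd(P,P_2)$. By the Euclidean algorithm, $\mathcal V$ is spanned by those
$z^iP$ and $z^iP_2$ that have degree less than $2D$. Rounding the coefficients
of such a combination shows that every member of $\mathcal V$ is within
$2D^3$, in length, of an integer polynomial in $\mathcal V$.

Let $\theta$ be the maximum of $|t_j(Q)|/\|Q\|$ on $\mathcal V$. Scale a
maximizer to have length $6D^3$, and round it to get $R$. Then
\[
\|R\|\le8D^3,\qquad|t_j(R)|\ge4D^3\theta\ge|t_j(P_2)| .
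\]
For any $Q\in\mathcal V$, the number $s=t_j(Q)/t_j(R)$ satisfies
$|s|\le\|Q\|/(4D^3)$, and $Q-sR=(z-1)Q_1$ with $Q_1\in\mathcal V$. The
coefficients of $Q_1$ are partial sums of those of $Q-sR$, so
$\|Q_1\|\le2D\cdot3\|Q\|$. Iterating from $Q=P$ produces the expansion of
$P/R$, with $|c_i|\le(6D)^i$ and $c_0=t_j(P)/t_j(R)$.
\end{proof}

\subsection{A long lead that is lost}

We prove Theorem~\ref{thm:lower}(1). Apply Lemma~\ref{lem:pair} with
$D=\lfloor N/2\rfloor-1$. On the unit circle put
\[
U(z)=(13D)^2\,|z-1|^2\left(|P(z)|^2+|R(z)|^2\right)-|P(z)|^2 .
\]
This is an integer Laurent polynomial, invariant under $z\mapsto1/z$. It is
negative for $z\ne1$ close enough to $1$, because $P$ and $R$ have the same
order there. It is nonnegative when $|z-1|\ge|c_0|$. This is clear if
$|z-1|\ge1/(12D)$, and otherwise it follows from
\[
|P/R|\le|c_0|+12D|z-1|\le13D|z-1| .
\]

Write $(z-z^{-1})\,|z-1|^2\,U(z)=\sum_{|x|\le N}o_xz^x$. Then $o_{-x}=-o_x$,
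and $S=\sum|o_x|$ is $O(N^8)$. Put $M=N^{12}S$ and $m=10M+S$, and define $X$
by
\[
mF(z)=M(z+8+z^{-1})+\sum_x(|o_x|+o_x)\,z^x .
\]
The coefficients are nonnegative integers with sum $m\le N^{21}$, and
\[
\im f(t)=\frac{2\sin t}m\,|e^{it}-1|^2\,U(e^{it}).
\]
This vanishes to order at least $3$ at $0$, so the mean is $0$. Thus $X$ is an
asymmetric $(N,21)$-die of span $1$. On $[0,\pi]$,
\[
\re f\ge\frac12,\qquad|f|\le1-\frac Mm(2-2\cos t)\le e^{-t^2/30},\qquad
|\im f|\le\frac{S(Nt)^3}{6m}\le\frac{t^3}{2N^9}.
\]
So conditions (a) and (b) of Lemma~\ref{lem:window} hold for {\em every}
$n\ge1$, with $\tau=\min(\pi,N^3n^{-1/3})$. Condition (c) holds with $\eps=1$
as long as $N^{-4}n^{-1/2}\ge2|c_0|$. Hence $T_n>0$ for all
$n\le(2N^4|c_0|)^{-2}$, which is the required range. Since $\im f$ is negative
just to the right of $0$, the last sentence of Lemma~\ref{lem:window} shows
that $T_n<0$ for all large $n$. \qed

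\subsection{Proper dice}

We prove Theorem~\ref{thm:lower}(2), starting from the pigeonhole argument of
Bloch and P\'olya \cite{BlP}. Let $D=\lfloor N/50\rfloor$ and
$r=\lfloor\sqrt{D/(2\log D)}\rfloor$. The power sums of exponents
$1,\dots,r-1$ of a subset of $\{1,\dots,D\}$ take at most $D^{r^2}<2^D$ joint
values, so two subsets share them. This gives a nonzero sine polynomial
\[
s(t)=\sum_{x=1}^D\eps_x\sin xt=\sum_{j\ge k}s_jt^j,\qquad
\eps_x\in\{0,\pm1\},
\]
whose order $k$ at $0$ satisfies $r\le k\le2D$. Here $|s_k|\ge1/k!$ and
$|s_j|\le D^{j+1}/j!$.

Let $2^{-k/3}\le t\le2^{-k/4}$. The terms with $j\ge k+10\log D$ sum to
$o(|s_k|t^k)$ as $N\to\infty$. Two nonzero terms among the remaining
$O(\log N)$ are within a factor $N$ of each other only when $\log t$ lies in
an interval of length at most $2\log N$. Removing these $O(\log^2N)$ intervals
leaves an interval $I$ of values of $t$, of logarithmic length
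$\gg k/\log^2N$, on which $s(t)=(1+o(1))s_jt^j$ for one fixed $j\ge k$. Put
\[
u(t)=s(5t)\pm(2\cos t-2\cos2t)\,s(10t).
\]
Just to the right of $0$ this has the sign of $s_k$. When $5t$ and $10t$ lie
in $I$, the second term has constant sign, and it exceeds the first in
absolute value by a factor $(3+o(1))t^22^j\gg2^{k/3}$. Choose $\pm$ so that
$u$ has the sign of $-s_k$ there.

The frequencies $5x$, $10x\pm1$, $10x\pm2$ are distinct, so
$u=\sum_{x>0}\eta_x\sin xt$ with $\eta_x\in\{0,\pm1\}$. If $N$ is even,
replace $u(t)$ by $2\cos(t/2)\,u(2t)$, which has the same form with
half-integer frequencies. In both cases all frequencies are less than $N/2$.

Modify the standard die by putting the label $(N+1)/2\pm x$ on $1\pm\eta_x$
faces. The new die has $N$ faces, and it is proper because $u'(0)=0$. Its
difference with the standard die has span $1$, and
\[
\im f(t)=\frac{2u(t)}N\cdot\frac{\sin(Nt/2)}{N\sin(t/2)},
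\]
which has the sign of $u(t)$ for $0<t<1/N$. By Lemma~\ref{lem:window}, the
eventual sign of $T_n$ is that of $s_k$. When $\log n\ll N$, the window
$[N^{-4}n^{-1/2},B\sqrt{(\log n)/n}]$ has logarithmic length $O(\log N)$. So
for some $n\ge2^{k/2}$ it fits inside the interval where $u$ has the opposite
sign, and for that $n$ the tilt has the sign of $-s_k$. \qed

\bigskip

Three comments are in order.

\begin{enumerate}
\item
Theorem~\ref{thm:lower}(1) shows that a long run of tilts with one sign is
poor evidence that asymptopia has arrived. The run can begin at $n=1$ and last
for more than $e^{\sqrt N}$ rolls.
\item
A factor $\sqrt{\log\log N}$ separates the exponents in
Theorems~\ref{thm:upper} and~\ref{thm:lower}(1). The construction above would
close this gap if the bound in Proposition~\ref{prop:zeros}(2) were replaced by
$O(\sqrt{N\log\log N})$, which is not proved here.
\item
By Theorem~\ref{thm:upper}, the exact arrival time of an $(N,K)$-die can be
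computed in time $\exp(N^{1/2+o(1)})$. We do not know whether polynomial time
suffices. The only obstacle is the sign of $T_n$ at the exceptional values in
Theorem~\ref{thm:few}.
\end{enumerate}

\end{document}
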